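\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Correction and a Short Proof of the Markovian Gau\ss\ Inequality for Asymmetric Intervals and Symmetric Unimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be symmetric and unimodal about $0$ with $E|X|=1$, and let $0<u\le v$. Klaassen (arXiv:2312.06606, Theorem 3.2) stated a sharp upper bound on $P(X\le -u\text{ or }X\ge v)$. We find the sharp bound for all such $u$ and $v$ by completing two squares and integrating over the level sets of the density. This proves Klaassen's statement, with its extremal distributions, outside an explicit region contained in $\{u<1,\ v>3u\}$. At every point of that region the statement is false. The correct bound there is larger and is attained by a mixture of two uniform distributions.
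\end{abstract}

\section{Introduction}

In 1823 Gau\ss\ \cite{Gaus} showed that a unimodal random variable $X$ with mode $0$ satisfies
\[
P(|X|\ge v)\le \frac{4E(X^2)}{9v^2},\qquad v>0.
\]
Three proofs are collected in \cite{Puke}, and another is due to Volkov \cite{Volk}. Sellke and Sellke \cite{Sell} allow general nondecreasing functions of $|X|$ in place of $X^2$. The choice $|X|$ gives the Markovian bound $E|X|/(2v)$.

For symmetric unimodal $X$ one may ask for the best bound on
\[
Q=P(X\le -u\ \text{ or }\ X\ge v),\qquad 0<u\le v.
\]
Semenikhin \cite{Seme} answered this question when $E(X^2)$ is given. Ion, Klaassen and van den Heuvel \cite{Ion} reproved part of his result from Khintchine's representation \cite{Khin} and Jensen's inequality. Klaassen \cite[Theorem 3.2]{Klaa} used the same two tools when $E|X|$ is given. They lead him to a constrained maximization in four variables, which he treats by successive elimination, differentiation and comparison of cases. We know of no other proof. We refer throughout to the arXiv text of December 2023. Of the journal version \cite{KlaaJ} we have seen only the abstract, and we make no claim about its wording.

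The theorem of \cite{Klaa} cannot be proved exactly as stated, because it fails for some $u$ and $v$. Let $X$ be uniform on $[-1,1]$ or on $[-3,3]$, each with probability $1/2$, so that $E|X|=1$. For $u=1/4$ and $v=2$ the stated bound is $1/(u+v)=4/9$, whereas
\begin{equation}\label{counter}
Q=\frac12\cdot\frac38+\frac12\cdot\frac58=\frac12 .
\end{equation}
We prove the stated bound at every pair $(u,v)$ where it is true, and we give the sharp replacement at every other pair. Both come from the single inequality
\[
Q\le t^2E|X|+\max\left\{0,\ \tfrac12-t\sqrt u,\ 1-t\sqrt{u+v}\right\},\qquad t\ge0,
\]
valid for symmetric unimodal $X$. Its proof, in Section \ref{basic}, uses only Tonelli's theorem and the nonnegativity of a square. In Section \ref{general} each branch of the sharp bound is obtained by substituting one value of $t$, so no maximization problem has to be solved.

The general method is not new. Slicing a density into level sets is the idea behind Khintchine's representation. Comparing integrals against a nonincreasing function by comparing primitives is Hardy's lemma \cite[Chapter 2]{Benn}, and it also underlies Volkov's inequality as presented in \cite{Klaa}. Proving a moment bound by checking an affine inequality on uniform distributions is the duality approach of Popescu \cite{Pope}; see also \cite{VanP}. What we add is the explicit inequality above, and the short proof and the correction that it yields.

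\section{Gau\ss's inequality with a free parameter}\label{basic}

A random variable is unimodal with mode $0$ if its distribution function is convex on $(-\infty,0)$ and concave on $(0,\infty)$. It may have an atom at $0$, and on $(0,\infty)$ it has a nonincreasing density. For $0<u\le v<\infty$ we write
\begin{equation}\label{notation}
a=\sqrt u,\qquad b=\sqrt{u+v},\qquad m(t)=\max\left\{0,\ \tfrac12-at,\ 1-bt\right\}.
\end{equation}

\begin{theorem}[Basic inequality]\label{th:basic}
If $X$ is symmetric and unimodal with mode $0$ and $E|X|<\infty$, then for $0<u\le v<\infty$
\begin{equation}\label{master}
Q\le t^2E|X|+m(t),\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:basic}]
Since $(ty-c)^2\ge0$, we have $-c^2\le t^2y^2-2cty$. Taking $c=a$ and $c=b$ gives, for $y\ge0$,
\begin{equation}\label{pointwise}
(y-u)^++(y-v)^+=\max\{0,\ y-a^2,\ 2y-b^2\}\le t^2y^2+2m(t)\,y .
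\end{equation}
Let $f$ be the nonincreasing density of $X$ on $(0,\infty)$. For $s>0$ the set $\{x>0:f(x)>s\}$ is an interval with endpoints $0$ and $y(s)<\infty$, where $y(s)=0$ if the set is empty. For measurable $g\ge0$, Tonelli's theorem gives $\int_0^\infty gf\,dx=\int_0^\infty\int_0^{y(s)}g(x)\,dx\,ds$. By symmetry $Q=P(X\ge u)+P(X\ge v)$, and so, with $y=y(s)$,
\[
Q=\int_0^\infty\!\left[(y-u)^++(y-v)^+\right]ds,\qquad
E|X|=\int_0^\infty\! y^2\,ds,\qquad
P(X\ne0)=\int_0^\infty\! 2y\,ds .
\]
Integrate (\ref{pointwise}) over $s$ and use $m(t)P(X\ne0)\le m(t)$.
\end{proof}

\begin{remark}\label{diagonal}
Let $u=v$ and $E|X|=1$. The choice $t=\min\{b/2,1/b\}$ bounds $P(|X|\ge v)$ by $1-v/2$ for $v\le1$ and by $1/(2v)$ for $v\ge1$. This is the Markov--Gau\ss\ inequality for symmetric intervals \cite[Theorem 2.5]{Klaa}.
\end{remark}

\section{The Markovian Gau\ss\ inequality generalized}\label{general}

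Klaassen divides $\{(u,v):0<u\le v\}$ into the sets
\begin{align*}
A_1&=\{u+v\le2\},\\
A_2&=\{u\le1,\ u+v>4/(2-u)\},\\
A_3&=\{u\le1,\ 2<u+v\le4/(2-u)\}\cup\{u>1,\ v\le3u\},\\
A_4&=\{u>1,\ v>3u\}.
\end{align*}
Here his curve $v=2+u^2/(2-u)$ is written as $u+v=4/(2-u)$. His bound is
\[
K=\left(1-\frac{u+v}4\right){\bf 1}_{A_1}+\left(\frac12-\frac u4\right){\bf 1}_{A_2}
+\frac1{u+v}\,{\bf 1}_{A_3}+\frac1{4u}\,{\bf 1}_{A_4}.
\]
A fifth region and a fifth expression are needed. With $a,b$ from (\ref{notation}) and $d=b-a$, they are
\begin{equation}\label{DM}
D=\{v>3u,\ ad<1<bd\},\qquad M=\frac12-\frac a{2d}+\frac1{4d^2}.
\end{equation}
Let $U_y$ denote the uniform distribution on $[-y,y]$, and $U_0$ the point mass at $0$.

\begin{theorem}[Klaassen's inequality, corrected]\label{th:main}
Let $X$ be symmetric and unimodal with mode $0$ and $E|X|=1$, and let $0<u\le v<\infty$.
\begin{itemize}
\item[(i)] If $(u,v)\notin D$, then $Q\le K$. Equality holds if $X$ has distribution
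\[
\begin{array}{ll}
U_2&\text{on }(A_1\cup A_2)\setminus D,\\[3pt]
\left(1-\frac2{u+v}\right)U_0+\frac2{u+v}\,U_{u+v}\quad&\text{on }A_3\setminus D,\\[3pt]
\left(1-\frac1u\right)U_0+\frac1u\,U_{2u}&\text{on }A_4 .
\end{array}
\]
\item[(ii)] If $(u,v)\in D$, then $Q\le M$. Equality holds if $X$ has distribution
\[
(1-p)\,U_{2ad}+p\,U_{2bd},\qquad p=(1-ad)/d^2 .
\]
\item[(iii)] On $D$ we have $M>K$, so the bound $K$ fails at every point of $D$.
\end{itemize}
\end{theorem}

\begin{remark}
Solving the inequalities in (\ref{DM}) for $v$ gives
\[
D=\left\{0<u<1,\ \ \max\left\{3u,\ 1+\tfrac12\left(\sqrt{u^2+4u}-u\right)\right\}<v<2+\frac1u\right\}.
\]
In particular $K$ is correct whenever $u\ge1$ or $v\le3u$. The region $D$ has a counterpart in Semenikhin's theorem, called $S_4$ in \cite[Theorem 3.1]{Klaa}, where the extremal distribution also mixes two nondegenerate uniforms. The one-sided case $v=\infty$ follows from Remark \ref{diagonal}, since $P(X\le-u)=\frac12P(|X|\ge u)$. Its bounds and extremal distributions are those of $A_2$ and $A_4$.
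\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{The bounds.} Note that $v\le3u$ means $b\le2a$. In that case $\frac12-at\le\frac12(1-bt)$, so $m(t)=1-bt$ on $[0,1/b]$. If $b>2a$, then $d>a$, and hence $a^2<ad<bd$ and
\[
m(t)=1-bt\ \text{ on }\left[0,\tfrac1{2d}\right],\qquad
m(t)=\tfrac12-at\ \text{ on }\left[\tfrac1{2d},\tfrac1{2a}\right].
\]
The six cases below are therefore exhaustive and disjoint. In each of them we substitute the indicated $t$ into (\ref{master}).
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ll|c|c|c}
\text{row}&\multicolumn{2}{c|}{\text{case}}&t&t^2+m(t)&(u,v)\text{ lies in}\\ \hline
1&b\le2a,&b^2\le2&b/2&1-b^2/4&A_1\\
2&b\le2a,&b^2>2&1/b&1/b^2&A_3\\ \hline
3&b>2a,&bd\le1&b/2&1-b^2/4&A_1\\
4&b>2a,&ad<1<bd&1/(2d)&M&D\\
5&b>2a,&a^2\le1\le ad&a/2&1/2-a^2/4&A_2\\
6&b>2a,&1<a^2&1/(2a)&1/(4a^2)&A_4
\end{array}
\]
The last column is immediate in rows 1 and 6, and row 4 is the definition of $D$. In row 2, if $u\le1$, then $b^2\le4u\le4/(2-u)$. In row 3 we have $b^2<2bd\le2$. In row 5 we have $b^2=(a+d)^2>4ad\ge4\ge4/(2-u)$. This proves the inequalities in (i) and (ii).

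\emph{Equality.} The distribution $U_y$ has first absolute moment $y/2$. For $y>0$ the identity in (\ref{pointwise}) shows that it has
\begin{equation}\label{uniform}
Q=\max\left\{0,\ \frac12-\frac{a^2}{2y},\ 1-\frac{b^2}{2y}\right\}.
\end{equation}
Thus $U_2$ has $Q\ge1-b^2/4$ and $Q\ge1/2-a^2/4$, while $U_{u+v}$ has $Q\ge1/2$ and $U_{2u}$ has $Q\ge1/4$. So the distributions in (i) have $E|X|=1$ and $Q\ge K$. In (ii) the condition $ad<1<bd$ says that $0<p<1$. The mixture has $E|X|=ad+pd^2=1$ and
\[
Q\ge(1-p)\left(\frac12-\frac a{4d}\right)+p\left(1-\frac b{4d}\right)=\frac12-\frac a{4d}+\frac p4=M .
\]
All these distributions are symmetric and unimodal, which completes (i) and (ii).

\emph{Failure of $K$ on $D$.} On $D$ we have $u<ad<1$, so $D$ does not meet $A_4$. For $t=1/(2d)$ we have $M=t^2+1-bt=t^2+\frac12-at$, and therefore
\[
M-K=\begin{cases}
(t-b/2)^2&\text{on }D\cap A_1,\\
(t-a/2)^2&\text{on }D\cap A_2,\\
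(1-bt)(b^2-1-bt)/b^2&\text{on }D\cap A_3 .
\end{cases}
\]
These are positive, because $a/2<t<b/2$ and $bt<1$ on $D$, and $b^2>2$ on $A_3$.
\end{proof}

\begin{remark}
The region $D$ is lost in \cite{Klaa} at the assertion, made in case A of the proof and used again in case B, that
\[
x\mapsto1-\frac{u+x}{x^2}+\frac{2-x}{x^2}\left(\sqrt{u+v}-\sqrt{v-x}\right)\sqrt{u+v}
\]
is nondecreasing on $[u,\min\{v,2\}]$. For $u=1/4$ and $v=2$, as in (\ref{counter}), this function equals $1/2$ at $x=1$ and $7/16$ at $x=2$.
\end{remark}

\begin{remark}
The same argument applies to a finite absolute moment of any order $r>0$. Put $\lambda=2r/(r+1)$, and define $m$ with $a=u^{r/(r+1)}$ and $b=(u+v)^{r/(r+1)}$. Replace the square by Young's inequality $-c^{(r+1)/r}\le(\lambda ty)^{r+1}/r-2cty$, in which equality holds if $(\lambda ty)^r=c$. Since $\int_0^\infty y^{r+1}ds=\frac12(r+1)E|X|^r$, the proof of Theorem \ref{th:basic} gives, for symmetric unimodal $X$,
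\begin{equation}\label{r}
Q\le\lambda^rt^{r+1}E|X|^r+m(t),\qquad t\ge0.
\end{equation}
For $E|X|^r=1$ the minimum over $t$ is the sharp bound. Indeed, the right side is then convex, decreases near $0$ and tends to infinity, so it has a minimizer $t>0$. Call $c\in\{0,a,b\}$ active if the line of slope $-c$ attains the maximum $m(t)$. For active $c$ and $y=c^{1/r}/(\lambda t)$, the distribution $U_y$ gives equality in (\ref{r}) and has $r$-th absolute moment $c/((r+1)\lambda^rt^r)$. The one-sided derivatives at the minimizer show that $(r+1)\lambda^rt^r$ is a convex combination of active values $c$. The corresponding mixture has $E|X|^r=1$ and gives equality in (\ref{r}). For $r=2$ this yields Semenikhin's bound in the form $\min_{t\ge0}\{\frac{16}9t^3+m(t)\}$.
\end{remark}

\end{document}
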